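# Extend Every Source: Dimension-Free Risk Bounds for Weak Supervision with Pre-Trained Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We want guarantees for embedding-based weak supervision that remain useful when there are many sources. The Epoxy method of Chen et al. (2020) copies the votes of $m$ noisy sources to nearby points and aggregates them with a label model. Its main theorem bounds the estimation error by a quantity exponential in $m$. It bounds the lift from extending one source, assuming that the copied votes are conditionally independent of the rest.

We improve both parts. A modified triplet estimator has error $O(1/(c_1\sqrt{n\,o_{\min}}))$ on $n$ unlabeled points, where $c_1$ and $o_{\min}$ are the least correlation and overlap among the pairs it uses. This rate is independent of $m$ and minimax optimal. We then extend all sources at once, allowing arbitrary dependence among the errors that copying introduces. These errors cost at most twice the probability that a single vote is copied across a change of label, and the factor two is sharp. Finally, we give a rule whose lift is never negative, with a bound that dominates the earlier one.

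## 1 Introduction

Weak supervision (WS) replaces hand labels with the votes of many noisy sources. Each source typically covers a small part of the data. Epoxy [1] enlarges this coverage with a pre-trained embedding: a source that abstains on a point borrows its own vote from a nearby point. The main result of [1], its Theorem 1, addresses two questions about this procedure.

*How much data does the label model need?* The estimation error is bounded in [1] by

$$
\frac{1}{c_p-\varepsilon_n}\left(\frac{81\sqrt{\pi}}{2e_{\min}c_1^2}\cdot\frac{m}{\sqrt{n\,o_{\min}}}+\varepsilon_nc_2\right),\qquad \varepsilon_n=\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}
$$

Here $e_{\min}$ is the least correlation of a source with the label, $c_2$ is an average posterior probability, and $c_p\le 2^{-m}$ is the probability of the rarest vote vector. The bound is therefore vacuous until $n$ is of order $4^m$. Later analyses [2, 4] give excess cross-entropy of order $m/n$. This corresponds to error $\sqrt{m/n}$ in the predicted probabilities, which still grows with $m$.

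*How much does extension help?* The lift bounds in [1] and in its successor [2] treat one extended source, and they assume that the extended votes still obey the conditionally independent model. Copying can break this assumption. If three sources copy from one neighbor whose label differs from that of the test point, all three are misled together, and their agreement rates do not reveal it.

We show that neither answer needs to depend on $m$. Theorem 1 replaces (1) by $C/(c_1\sqrt{n\,o_{\min}})$ for an absolute constant $C$. It also gives a finite-sample risk bound for nearest-neighbor extension of all sources, with no model for the dependence that copying creates. Theorem 2 shows that the estimation rate and the charge for copying are optimal. Theorem 3 gives a nonnegative lift bound that dominates those of [1] and [2].

## 2 Preliminaries

**Weak sources.** A data point has an embedding $Z$ in a metric space, a hidden label $Y\in\{\pm1\}$, and a *voting set* $S\subseteq[m]$. Source $i$ outputs $\lambda_i=\xi_iY$ if $i\in S$, and $\lambda_i=0$ otherwise. Data points are i.i.d.

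We assume that the signs $\xi_1,\dots,\xi_m$ are independent of each other and of $(Z,S,Y)$, with means $\theta_i\in(0,1)$. Thus source $i$ has accuracy $a_i=(1+\theta_i)/2$ uniformly on its support. The law of $(Z,S,Y)$ is unrestricted, so supports may overlap in any way.

**Label models.** For $\phi\in[0,1)^m$, define

$$
f_\phi(\lambda)=\tanh\Big(\sum_i\lambda_i\operatorname{artanh}\phi_i\Big),\qquad f_{WS}=f_\theta(\lambda).
$$

When $Y$ is balanced and independent of $S$, as in [1], $f_{WS}=\mathbb E[Y\mid\lambda]$. We use the risk of [1], $\mathcal R(f)=\frac12\mathbb E|Y-f|$. Put

$$
w_i=\operatorname{artanh}\theta_i,\qquad U_A=\sum_{i\in A}w_i\xi_i,\qquad \rho(A)=\tfrac12(1-\mathbb E\tanh U_A).
$$

Then $\rho(A)$ is the risk when exactly the sources in $A$ vote, and $\mathcal R(f_{WS})=\mathbb E\rho(S)$.

**Triplets.** For $e=\{i,j\}$, let $M_e=\mathbb E[\lambda_i\lambda_j\mid e\subseteq S]=\theta_i\theta_j$. Each source $i$ is assigned a triplet $\{i,j,k\}$, which gives $\theta_i^2=M_{ij}M_{ik}/M_{jk}$ [3, 6]. As in the proof of (1), every pair $e$ within an assigned triplet satisfies $M_e\ge c_1$ and $\Pr(e\subseteq S)\ge o_{\min}$. Throughout,

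$$
\varepsilon=\frac{1}{c_1\sqrt{n\,o_{\min}}},
$$

and $C$ denotes absolute constants, which we do not optimize.

## 3 Fitting and Extending the Label Model

We use two independent unlabeled datasets: a fitting set of size $n$ and a reference set of any size.

> **Algorithm 1.** *Input:* the two datasets, radii $r_1,\dots,r_m$, and an integer $q\ge1$.
>
> 1. For each pair $e=\{i,j\}$, let $N_e$ count the fitting points on which both sources vote. Let $\hat M_e$ be the mean of $\lambda_i\lambda_j$ on those points, or $0$ if there are none.
> 2. For source $i$ with triplet $\{i,j,k\}$, take the maximum below over its three pairs and set
> $$\tau_i=\min\Big\{1,\ \max_e\frac{\sqrt q}{\sqrt{N_e}\,|\hat M_e|}\Big\},\qquad \hat\theta_i=(1-\tau_i)\min\Big\{1,\sqrt{\big|\hat M_{ij}\hat M_{ik}/\hat M_{jk}\big|}\Big\}.$$
> Here $1/0=\infty$, and $\hat\theta_i=0$ when $\tau_i=1$.
> 3. On a test point, set $\bar\lambda_i=\lambda_i$ for $i\in S$. For $i\notin S$, find the nearest reference point on which source $i$ votes, breaking ties by index. Copy that vote if the distance is at most $r_i$, and abstain otherwise.
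> 4. Return $\hat f_{WS}=f_{\hat\theta}(\lambda)$ and $\hat f_E=f_{\hat\theta}(\bar\lambda)$.

The algorithm does not need to know $c_1$ or $o_{\min}$, and $q$ only sets the confidence level. Apart from splitting the data, it differs from [1] in three ways. It shrinks each estimate by its estimated relative error. It normalizes the posterior by the model, whereas [1] divides by the empirical frequency of the vote vector. It also learns accuracies from the original votes alone.

**Transfer error.** Let $\bar S\supseteq S$ be the voting set after extension, and let $f_E=f_\theta(\bar\lambda)$. Let $F\subseteq\bar S\setminus S$ contain the sources that copied from a point whose true label differs from $Y$. Define

$$
\mu=\max_{i\in\bar S\setminus S}\Pr(i\in F\mid S,\bar S),
$$

with $\mu=0$ when $\bar S=S$. These probabilities, and the risks of extended models, average over the reference set.

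The quantity $\mu$ plays the role of the Lipschitz function of [1]. If $\Pr(Y\ne Y'\mid Z,S,Z',S')\le M(r)$ whenever two points lie within distance $r$, then $\mu\le M(\max_ir_i)$. The pair-averaged condition of [1] does not by itself bound $\mu$, since nearest neighbors need not be typical pairs.

## 4 Theoretical Analysis

We first state two inequalities for a fixed voting set. We then derive the main theorem, show that it is tight, and compare lift bounds. All proofs are in the Appendix.

**Two dimension-free inequalities.** The first controls the effect of wrong parameters. Write $\Delta_A(\theta,\phi)=\mathbb E|f_\theta(\xi_A)-f_\phi(\xi_A)|$, where $\xi_A$ is $\xi$ with the coordinates outside $A$ set to zero. Let

$$
\delta_i=|\phi_i-\theta_i|,\qquad \chi_i^2=\frac{\delta_i^2}{1-\phi_i^2}.
$$

**Proposition 1.** *Let $|A|\ge2$, and let source $1$ have the largest $\theta_i$ in $A$. With sums over $A\setminus\{1\}$, put $\sigma'=\sum\theta_i^2$, $H=\sum\chi_i^2$ and $H'=\sum(1-\theta_i^2)\chi_i^2$. Then*

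$$
\Delta_A(\theta,\phi)\le3\delta_1+\frac{8H}{\sigma'}+\sqrt{\frac{2H'}{\sigma'}}.
$$

The total error is divided by the total signal $\sigma'$, so errors in different sources are averaged. The second inequality controls the effect of reversing a set of votes.

**Proposition 2.** *Let $G$ be $\tanh$ or $\operatorname{sign}$, and let $\theta\in[0,1)^A$. There are $\pi_i\ge0$ with $\sum_{i\in A}\pi_i=\mathbb EG(U_A)$ such that, for every $F\subseteq A$,*

$$
\mathbb EG(U_A)-\mathbb EG(U_A-2U_F)\le4\sum_{i\in F}\pi_i.
$$

The right side is additive in $F$. Its mean over a random $F$ therefore depends only on the marginals of $F$.

**Estimation error and risk after extension.** Let $\Delta=\mathbb E_\lambda|\hat f_{WS}-f_{WS}|$, where the expectation is over the test point. Note that $|\mathcal R(\hat f_{WS})-\mathcal R(f_{WS})|\le\Delta/2$.

**Theorem 1.** *The following hold for every $m\ge3$ and $n\ge1$.*

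*(a) For every integer $q\ge1$, Algorithm 1 satisfies $(\mathbb E\Delta^q)^{1/q}\le C\sqrt q\,\varepsilon$. In particular, with $q=1$,*

$$
\mathbb E|\mathcal R(\hat f_{WS})-\mathcal R(f_{WS})|\le\frac{C}{c_1\sqrt{n\,o_{\min}}},
$$

*and for general $q$ the error is at most $C\sqrt q\,\varepsilon$ with probability at least $1-e^{-q}$.*

*(b) For any radii and any reference set size,*

$$
\mathcal R(f_E)\le\mathbb E\big[\rho(\bar S)+2\mu\,(1-2\rho(\bar S))\big].
$$

*With $q=1$, the learned model satisfies*

$$
\mathbb E\mathcal R(\hat f_E)\le\mathbb E\rho(\bar S)+2\,\mathbb E\mu+C\varepsilon.
$$

Together, the two parts give a finite-sample lift:

$$
\mathbb E\big[\mathcal R(\hat f_{WS})-\mathcal R(\hat f_E)\big]\ \ge\ \underbrace{\mathbb E[\rho(S)-\rho(\bar S)]}_{\text{coverage gain}}\ -\ \underbrace{2\,\mathbb E\mu}_{\text{transfer error}}\ -\ C\varepsilon .
$$

We make three observations.

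- Relative to (1), the rate improves by a factor of order at least $m2^m/(e_{\min}c_1)$. Accuracies may be arbitrarily close to one.
- Part (a) uses only independence of $\xi$ from $(S,Y)$. If the extended sources do follow the label model, as [1] assumes, it applies to them too and gives the rate $1/(\bar c_1\sqrt{n\,\bar o_{\min}})$ in terms of their own constants.
- The coverage gain is the gain that independent fresh votes would bring. The charge against it is $2\mu$ however many votes are copied, while a union bound would charge $|\bar S\setminus S|\,\mu$.

**Comparison to the best possible bounds.**

**Theorem 2.** *(a) Let $m\ge3$, $c_1\le1/100$, $o_{\min}\le1/3$ and $n,q\ge1$. Consider any estimator $\hat f$ that maps $n$ unlabeled points to a predictor with values in $[-1,1]$. There is an instance with these parameters, with $Y$ balanced and independent of $S$, on which*

$$
\Pr\Big(|\mathcal R(\hat f)-\mathcal R(f_{WS})|\ge\tfrac1{720}\min\{1,\sqrt q\,\varepsilon\}\Big)\ge\tfrac14e^{-q}.
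$$

*For $m=3$ this holds for every $o_{\min}\le1$, with independent abstentions.*

*(b) For no $C'<2$ does $\mathcal R(f_E)\le\mathbb E\rho(\bar S)+C'\,\mathbb E\mu$ hold on all instances, even if $\mathbb E\mu$ is required to be arbitrarily small.*

In this parameter range, the minimax estimation error is thus of order $\min\{1,\varepsilon\}$ for every $m$. The dependence on the confidence level is optimal as well.

**Comparison to earlier lift bounds.** When the transfer error is large, $f_E$ can be worse than $f_{WS}$. This can be prevented if the true accuracies and an upper bound on $\mu$ are known.

Summarize the copied votes by one sign $\nu$. Choose $\kappa=\kappa(S,\bar S)\in[0,1)$ so that either $\kappa=0$ or $\kappa\le\mathbb E[\nu Y\mid S,\bar S]$. Define

$$
f_{\rm safe}=\tanh\Big(\sum_iw_i\lambda_i+\nu\operatorname{artanh}\kappa\Big),\qquad \Lambda(\rho,\kappa)=\frac{2\rho^2\kappa^2}{1-\kappa^2+2\rho\kappa^2}.
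$$

**Theorem 3.** *We have*

$$
\mathcal R(f_{WS})-\mathcal R(f_{\rm safe})\ge\mathbb E\Lambda(\rho(S),\kappa)\ge0.
$$

*The first inequality is an equality if $|S|\le1$ and $\kappa=\mathbb E[\nu Y\mid S,\bar S]$. Two valid choices are:*

- *the copied vote of one source $i$, with $\kappa=(1-2\mu)_+\theta_i$;*
- *the $w$-weighted majority of all copied votes, with random tie-breaking and $\kappa=(1-4\mu)_+\,\mathbb E\operatorname{sign}U_{\bar S\setminus S}$.*

Like the lift in [1], this is a population statement. Its first claim uses only that $\nu Y$ is independent of the test point's original noise given $(S,\bar S)$, so it also holds under the assumptions of [1].

In that setting one source is extended, with accuracy $\tilde a\ge1/2$ on the new region, and we take $\kappa=2\tilde a-1$. Let $\rho$ be the risk of the other sources on that region. Since $\Lambda$ is convex in $\rho$, our lift is at least $\Lambda(\rho,\kappa)$ per unit of newly covered mass. The corresponding bound of [1], whose model weights the new votes by a pooled accuracy $\bar a$, is

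$$
\Lambda_0=\tfrac12(C_0+1)\big(\tilde a\bar a+(1-\tilde a)(1-\bar a)\big)-C_0.
$$

Here $C_0$ is the mean posterior probability that the other sources give the true label, conditioned on its being at least $1/2$. Hence $C_0\ge1-\rho$.

**Proposition 3.** *For $\rho\in[0,\frac12]$, $\kappa=2\tilde a-1\in[0,1)$, $\bar a\in[0,1]$ and $C_0\ge1-\rho$, we have $\Lambda(\rho,\kappa)\ge\Lambda_0$. Moreover, $\Lambda_0<0$ whenever $\tilde a<2/3$.*

With a single set of accuracies, [2, Theorem 2] bounds the decrease in conditional entropy from below by $2\rho^2\kappa^2$ per unit mass. For posterior means $f_{WS}$ and $f_{\rm safe}$, Pinsker's inequality shows that this decrease is at least $\frac12\mathbb E(f_{\rm safe}-f_{WS})^2=\mathcal R(f_{WS})-\mathcal R(f_{\rm safe})$. Since $\Lambda\ge2\rho^2\kappa^2$, Theorem 3 strengthens that bound too.

## 5 Related Work

**Weak supervision theory.** The extension procedure and the risk are from [1], and the triplet label model is from [3]. The closest later results are [2] and [4]. They bound excess cross-entropy by $O(m/n)$ plus an unquantified $o(1/n)$ remainder. They also treat varying accuracies [2] and unmodeled dependencies [4], which we do not. Our bounds concern the absolute-loss risk of [1] and the $L^1$ error of the posterior, and we make no claim about excess cross-entropy.

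**Crowdsourcing.** Our original sources follow the one-coin Dawid–Skene model [5]. Bonald and Combes [6] give minimax rates for the accuracies in sup norm, with a logarithmic factor in $m$. Our hard instance, one strong source and two weak ones with fixed products, adapts theirs. The additional step is to bound the risk gap of an arbitrary predictor. Ma et al. [9] estimate accuracies on sparse overlap graphs, and Gao et al. [10] determine the error exponent for large crowds.

**Weighted majority votes.** Berend and Kontorovich [7] analyze plug-in weights using labeled data. Their adaptive bound pays the sum of the per-source errors through a change of measure, which we borrow for voting sets with bounded signal. Bai et al. [8] observe, for unbiased accuracy estimates, that the number of sources has little effect. Peres [11] studies independent flips of unbiased inputs, and Häggström et al. [12] study dependent voters. For noiseless sources, the factor two in Theorem 1(b) is Markov's inequality. Proposition 2 shows that it persists for arbitrary accuracies.

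**Information combining.** The concavity step in Theorem 3 is the squared-error analogue of the classical extremal property of binary symmetric channels [13, 14].

## 6 Conclusion

The estimation error of the label model and the cost of copying votes both admit sharp bounds that do not involve the number of sources. Our analysis still assumes that the original sources have independent, symmetric noise that is uniform over their supports. Allowing accuracies to vary across the embedding space, as in [2], is a natural next step.

# Appendix

Section A lists the notation. Section B establishes properties of the label model and of the estimator. Section C proves the results of Section 4.

## A Glossary

| Symbol | Meaning |
|---|---|
| $S,\bar S,F$ | Original voting set, extended voting set, and sources copied across a change of label |
| $\theta_i,\ w_i$ | True correlation with the label, and $\operatorname{artanh}\theta_i$ |
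| $\phi_i,\ v_i$ | Candidate or estimated correlation, and $\operatorname{artanh}\phi_i$ |
| $\delta_i,\ \chi_i^2$ | Absolute error of $\phi_i$, and $\delta_i^2/(1-\phi_i^2)$ |
| $\rho(A)$ | Risk with true parameters on voting set $A$ |
| $\mu,\ \varepsilon$ | Transfer error, and $1/(c_1\sqrt{n\,o_{\min}})$ |
| $\psi(x)$ | Loss at margin $x$, equal to $(1-\tanh x)/2=1/(1+e^{2x})$ |

## B Additional Algorithmic Details

### B.1 Properties of the label model

On $\{\pm1\}^A$, the noise has law

$$
P_\theta(x)=\prod_{i\in A}\frac{1+\theta_ix_i}{2}=2^{-|A|}B_\theta\,e^{\sum_iw_ix_i},\qquad B_\theta=\prod_{i\in A}\sqrt{1-\theta_i^2}. \tag{2}
$$

**Lemma 1.** *Let $u=\tanh U_A$, and let $\zeta$ be an independent sign with mean $\kappa\in[0,1)$. Then $2\rho(A)=\mathbb E(1-u^2)$, and*

$$
2\,\mathbb E\psi(U_A+\zeta\operatorname{artanh}\kappa)=\mathbb E\frac{(1-u^2)(1-\kappa^2)}{1-\kappa^2u^2}.
$$

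*Proof.* By (2), the conditional mean of $u$ given $|u|$ is $u^2$. This gives the first identity. The addition formula for $\tanh$ gives

$$
2\psi(U_A+\zeta\operatorname{artanh}\kappa)=\frac{(1-u)(1-\kappa\zeta)}{1+u\kappa\zeta}.
$$

The mean of this over $\zeta$ is $(1-u)(1-\kappa^2)/(1-\kappa^2u^2)$. Conditioning on $|u|$ finishes the proof. ∎

### B.2 Parameter recovery

The next lemma bounds the relative error of each estimate. It also limits how overconfident the estimate can be.

**Lemma 2.** *For each $i$ there are random variables $K_i\ge1$ and $\eta_i\ge0$ such that*

$$
|\hat\theta_i-\theta_i|\le K_i\eta_i\theta_i,\qquad 1-\theta_i\le K_i(1-\hat\theta_i).
$$

*For every $p\ge1$ they satisfy $\|K_i^p\eta_i\|_{2q}\le C_p\sqrt q\,\varepsilon$, where $C_p$ depends only on $p$.*

*Proof.* Drop the index $i$. With maxima over the three pairs of the triplet, set

$$
z=\max_e\sqrt{N_e/q}\,|\hat M_e-M_e|,\qquad \eta=\frac1{c_1}\max_e\sqrt{\frac q{\max\{N_e,q\}}},\qquad K=2(1+z)^2.
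$$

*Moments.* Condition on the voting sets, which determine $\eta$. Hoeffding's inequality gives $\Pr(z>x)\le6e^{-qx^2/2}$, so the conditional $L^{2q}$ norm of $K^p$ is bounded in terms of $p$ alone. For $N\sim\mathrm{Bin}(n,o)$, shifting the binomial index gives

$$
\mathbb E\frac1{(N+1)\cdots(N+q)}\le(no)^{-q}.
$$

Since $\max\{N,q\}\ge(N+q)/2$, we obtain $\mathbb E\eta^{2q}\le3(2q\varepsilon^2)^q$. The moment bound follows.

*Degenerate cases.* If some $N_e\le q$, then $\tau=1$, $\hat\theta=0$ and $\eta\ge1$, so both inequalities hold. Otherwise put $u_e=\sqrt{N_e/q}\,|\hat M_e|$. Then

$$
1/\eta\le\sqrt{N_e/q}\,M_e\le u_e+z\le(1+z)\max\{1,u_e\},
$$

so $\tau\le(1+z)\eta$. If $\tau=1$, then $\hat\theta=0$ and both inequalities again hold.

*The case $\tau<1$.* For each pair,

$$
\big||\hat M_e|-M_e\big|\le z\eta M_e,\qquad \big||\hat M_e|-M_e\big|\le z\tau|\hat M_e|.
$$

Let $t=|\hat M_{ij}\hat M_{ik}/\hat M_{jk}|^{1/2}$. Using $(1-x)_+/\sqrt{1+x}\ge1-2x$ for $x\ge0$, we get

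$$
1-2z\eta\le t/\theta\le(1+z\eta)(1+z\tau),\qquad \theta/t\ge1-2z\tau.
$$

Recall that $\hat\theta=(1-\tau)\min\{1,t\}$ and $\tau\le\min\{1,(1+z)\eta\}$. The first pair of bounds gives

$$
1-(1+3z)\eta\le\hat\theta/\theta\le1+2z(1+z)\eta,
$$

which is the relative error bound. The last bound gives $\theta\ge\hat\theta-2z\tau$. Since $1-\hat\theta\ge\tau$, it follows that $1-\theta\le(1+2z)(1-\hat\theta)$. ∎

## C Proofs

### C.1 Proposition 1 Proof

We first remove the error of the strongest source. The function $|f_\theta-f_\phi|$ is even, and

$$
f_\theta(x)=\frac{P_\theta(x)-P_\theta(-x)}{P_\theta(x)+P_\theta(-x)}.
$$

Hence

$$
\Delta_A(\theta,\phi)=\frac12\sum_x\big|P_\theta(x)(1-f_\phi(x))-P_\theta(-x)(1+f_\phi(x))\big|.
$$

Let $\theta'$ be $\theta$ with $\theta_1$ replaced by $\phi_1$. Since $\|P_\theta-P_{\theta'}\|_1=\delta_1$, we have $\Delta_A(\theta,\phi)\le2\delta_1+\Delta_A(\theta',\phi)$.

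Next, let $x$ be uniform on $\{\pm1\}^A$, and put $U=\sum_ix_i\operatorname{artanh}\theta_i'$ and $V=\sum_iv_ix_i$. By (2) and evenness,

$$
\Delta_A(\theta',\phi)=B_{\theta'}\,\mathbb E_x\frac{|\sinh(U-V)|}{\cosh V}\le B_{\theta'}\sqrt{\mathbb E_x\sinh^2(U-V)}.
$$

We have the identities

$$
\mathbb E_x\sinh^2(U-V)=\tfrac12\Big(\prod_{i\ne1}\cosh2(w_i-v_i)-1\Big),\qquad (1-\theta_i^2)\cosh2(w_i-v_i)=1-\theta_i^2+2\chi_i^2.
$$

Telescoping the products gives

$$
\begin{aligned}
\Delta_A(\theta',\phi)^2&\le\frac{1-\phi_1^2}2\Big[\prod_{i\ne1}(1-\theta_i^2+2\chi_i^2)-\prod_{i\ne1}(1-\theta_i^2)\Big]\\
&\le(1-\phi_1^2)\sum_{i\ne1}\chi_i^2\prod_{j\ne1,i}(1-\theta_j^2+2\chi_j^2)\\
&\le(1-\phi_1^2)\,H\,e^{1-\sigma'+2H}.
\end{aligned}
$$

If $H>\sigma'/4$, the proposition follows from $\Delta_A\le2$. Otherwise the exponential is at most $e^{1-\sigma'/2}\le2/\sigma'$. Since $\theta_1$ is largest, $1-\phi_1^2\le1-\theta_i^2+2\delta_1$ for every $i$, and so $(1-\phi_1^2)H\le H'+2\delta_1H$. Therefore

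$$
\Delta_A(\theta',\phi)\le\sqrt{2H'/\sigma'}+2\sqrt{\delta_1H/\sigma'}\le\sqrt{2H'/\sigma'}+\delta_1+H/\sigma'.\qquad∎
$$

### C.2 Proposition 2 Proof

Let $h(x)=G(x)/x$ with $h(0)=0$, and let $\gamma(x)=h(x)\sinh x$. The function $h$ is even and nonincreasing on $(0,\infty)$, and $\gamma$ is odd. Define

$$
\pi_i=\mathbb E[w_i\xi_ih(U_A)].
$$

These numbers sum to $\mathbb EG(U_A)$. We show that

$$
0\le\mathbb E[G(U_A)-G(U_A-2U_F)]\le4\,\mathbb E[U_Fh(U_A)]. \tag{3}
$$

Taking $F=\{i\}$ in (3) gives $\pi_i\ge0$, so (3) proves the proposition.

By (2), each expectation is $B_\theta$ times a uniform average weighted by $e^{U_A}$. Under the uniform law, condition on $a=|U_F|$ and $b=|U_{A\setminus F}|$, and put $s=a+b$ and $d=a-b$. Averaging over the four sign choices, the middle and right terms of (3) become

$$
\tfrac12(\sinh s+\sinh d)(G(s)+G(d))\qquad\text{and}\qquad(s+d)(\gamma(s)+\gamma(d)).
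$$

The first is nonnegative because $|d|\le s$. It remains to prove, for $s>0$, that

$$
(\sinh s+\sinh d)(G(s)+G(d))\le2(s+d)(\gamma(s)+\gamma(d)). \tag{4}
$$

1. *Case $d\ge0$.* We have $G(s)+G(d)\le2(s+d)h(s)$ and $h(s)(\sinh s+\sinh d)\le\gamma(s)+\gamma(d)$. Together these give (4).

2. *Case $d=-r<0$ and $G=\operatorname{sign}$.* The left side is zero. The right side is nonnegative because $\sinh x/x$ is increasing on $(0,\infty)$.

3. *Case $d=-r<0$ and $G=\tanh$.* Monotonicity of $h$ gives $G(s)-G(r)\le(s-r)h(s)$ and
$$
h(s)(\sinh s-\sinh r)\le\int_r^sh(x)\cosh x\,dx.
$$
So it suffices to show $h\cosh\le2\gamma'$ on $(0,\infty)$. We have $\gamma'/\gamma=2\coth x-\tanh x-1/x$ and $h\cosh/\gamma=\coth x$. The required inequality is thus $3\coth x-2\tanh x\ge2/x$. With $y=2x$, this is equivalent to $y(\cosh y+5)-4\sinh y\ge0$. The left side equals
$$
y\Big(2-\frac{y^2}6+\frac{y^4}{120}\Big)+\sum_{j\ge3}\frac{2j-3}{(2j+1)!}\,y^{2j+1}.
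$$
The bracket is at least $7/6$, which proves (4). ∎

### C.3 Theorem 1 Estimation Error

We may assume $\sqrt q\,\varepsilon\le1$, since $\Delta\le2$. Put $\phi=\hat\theta$. By Lemma 2,

$$
\delta_i\le\max\{1-\theta_i,1-\phi_i\}\le K_i(1-\phi_i).
$$

Consequently,

$$
\chi_i^2\le K_i\delta_i\le K_i^2\eta_i,\qquad(1-\theta_i^2)\chi_i^2\le2K_i\delta_i^2\le2K_i^3\eta_i^2\theta_i^2.
$$

Writing $\chi_i^2=\theta_i^2\chi_i^2+(1-\theta_i^2)\chi_i^2$ gives $\chi_i^2\le2K_i^3(\eta_i+\eta_i^2)\theta_i^2$.

Fix $A$ with $|A|\ge2$. Minkowski's inequality and Lemma 2 yield

$$
\|\delta_1\|_q\le C\sqrt q\,\varepsilon,\qquad\|H\|_q\le C\sqrt q\,\varepsilon\,\sigma',\qquad\|\sqrt{H'}\|_q\le\|H'\|_q^{1/2}\le C\sqrt q\,\varepsilon\sqrt{\sigma'}.
$$

No independence between the estimates of different sources is used. Proposition 1 now gives

$$
\|\Delta_A(\theta,\hat\theta)\|_q\le C\sqrt q\,\varepsilon. \tag{5}
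$$

This also holds for $A=\{i\}$, where $\Delta_A=\delta_i$, and for $A=\emptyset$. Both predictors are odd, so $\Delta=\sum_A\Pr(S=A)\Delta_A(\theta,\hat\theta)$. Minkowski's inequality proves the moment bound, and Markov's inequality gives the tail bound. ∎

### C.4 Theorem 1 Risk After Extension

Condition on $(Z,S,Y)$ for the test point and all reference points. This determines $A=\bar S$, the neighbors, and $F$. Each vote in $A$ uses a different entry of the independent noise array, even when sources share a neighbor. Thus $(Y\bar\lambda_i)_{i\in A}$ has the law of $\xi_A$ with the coordinates in $F$ reversed. The conditional risk of $f_\phi(\bar\lambda)$ is

$$
L_F(\phi)=\mathbb E\psi(V^F),\qquad V^F=\sum_{i\in A\setminus F}v_i\xi_i-\sum_{i\in F}v_i\xi_i.
$$

**True parameters.** Proposition 2 gives $L_F(\theta)\le\rho(A)+2\sum_{i\in F}\pi_i$, where $\sum_i\pi_i=1-2\rho(A)$. Averaging over $F$ given $(S,\bar S)$ proves the first claim.

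**Estimated parameters.** Let $\phi=\hat\theta$ with $q=1$, and assume $\varepsilon\le1$. For each fixed $A$, we construct nonnegative weights $\pi_i'$ of total mass at most one and an error term $E_A$. Both are functions of the fitting set, and they satisfy

$$
L_F(\phi)\le L_\emptyset(\phi)+2\sum_{i\in F}\pi_i'+E_A\quad\text{for all }F\subseteq A,\qquad\mathbb EE_A\le C\varepsilon. \tag{6}
$$

This suffices. Indeed, $F$ is independent of the fitting set, so the middle term averages to at most $2\mu$. Also $\mathbb EL_\emptyset(\phi)\le\rho(A)+C\varepsilon$ by (5).

Let $\sigma=\sum_{i\in A}\theta_i^2$, and let $\sigma_0$ be a large absolute constant chosen below. We treat bounded signal in Step 1 and large signal in Steps 2 and 3.

**Step 1: $\sigma\le\sigma_0$.** Let $d$ be the total variation distance between $P_\theta$ and $P_\phi$. Change the noise law to $P_\phi$, apply Proposition 2 with parameter $\phi$, and change back. This gives (6) with $E_A=2d$.

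At most $4\sigma_0$ coordinates have $\theta_i>1/2$. We bound their contribution to $d$ one coordinate at a time. For each other coordinate, the KL divergence of $P_{\phi_i}$ from $P_{\theta_i}$ is at most $\frac43\delta_i^2$. Pinsker's inequality and Lemma 2 give

$$
\mathbb Ed\le\tfrac12\sum_{\theta_i>1/2}\mathbb E\delta_i+\Big(\tfrac23\sum_{i\in A}\mathbb E\delta_i^2\Big)^{1/2}\le C(\sigma_0+\sqrt{\sigma_0})\,\varepsilon.
$$

**Step 2: a good event when $\sigma>\sigma_0$.** Put

$$
W=\sum_{i\in A}\theta_iv_i,\qquad b_i=\mathbb Ee^{-v_i\xi_i}=\cosh v_i-\theta_i\sinh v_i=\frac{\cosh(w_i-v_i)}{\cosh w_i}.
$$

Call source $i$ *regular* if $\phi_i\ge0.9\,\theta_i$ and $v_i\le1.1\,w_i$. Dropping the index, a regular source satisfies

$$
\theta v\ge0.9\,\theta^2,\qquad\log b\le-0.4\,\theta v,\qquad(v^2+v^4)(1-\theta^2)\le5\theta^2. \tag{7}
$$

The first bound follows from $v\ge\phi$, and the third from $w^2+w^4\le3\sinh^2w$. For the second, use $\log\cosh x\ge\frac12x\tanh x$ in two cases.

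- If $v\le w$, then $b\le1/\cosh v$, so $\log b\le-\frac12v\phi\le-0.45\,\theta v$.
- If $v>w$, convexity of $\log\cosh$ gives $\log b\le-0.9\log\cosh w\le-0.45\,\theta w\le-0.4\,\theta v$.

Let $\mathcal E$ be the sum of $\theta_i^2+v_i^2+v_i^4$ over the irregular sources. Each term is at most $CK^{33}\delta^2$, again by two cases.

- If $\phi<0.9\,\theta$, then $\theta\le10\delta$ and $v\le2\theta$.
- If $v>1.1\,w$, then $v\le11(v-w)$. Lemma 2 gives $e^{2(v-w)}\le2K$, so $e^{2v}\le(2K)^{11}$. Also $v-w\le\delta/(1-\phi^2)\le\delta e^{2v}$. Hence $\theta\le v\le11\delta(2K)^{11}$, and the term is at most $2v^2e^{2v}\le CK^{33}\delta^2$.

Lemma 2 therefore gives $\mathbb E\mathcal E\le C\varepsilon^2\sigma$. Take $E_A=\mathbf 1\{\mathcal E>\sigma/10\}$, whose mean is at most $C\varepsilon^2$. When $E_A=1$, (6) is trivial.

Suppose $E_A=0$. Every source satisfies $\log b+0.4\,\theta v\le\theta^2+v^2$, because $\log b\le v^2/2$. Combining this with (7) gives

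$$
W\ge0.8\,\sigma,\qquad\prod_ib_i\le e^{-0.4W+\mathcal E}\le e^{-W/4},\qquad\sum_i(v_i^2+v_i^4)(1-\theta_i^2)\le7W. \tag{8}
$$

**Step 3: reversing votes on the good event.** Let $W_F=\sum_{i\in F}\theta_iv_i$. We show that $L_F(\phi)\le L_\emptyset(\phi)+2W_F/W$, which is (6) with $\pi_i'=\theta_iv_i/W$. This is trivial when $W_F\ge W/2$.

*Suppose $W_F\le W/10$.* The function $e^{-x}-\psi(x)$ is nonincreasing, and $V^F$ is stochastically smaller than $V^\emptyset$. Hence

$$
L_F(\phi)-L_\emptyset(\phi)\le\mathbb Ee^{-V^F}-\mathbb Ee^{-V^\emptyset}.
$$

Reversing vote $i$ multiplies $b_i$ by $e^{2\operatorname{artanh}(\theta_i\phi_i)}\le e^{2\theta_iv_i}$. By (8), the difference is at most

$$
e^{-W/4}(e^{2W_F}-1)\le2W_Fe^{-W/20}\le2W_F/W,
$$

provided $W\ge100$.

*Suppose $W/10<W_F<W/2$.* Put $y=1-2W_F/W\in(0,4/5)$, so that $\mathbb EV^F=yW$. Let $T$ be an independent logistic variable with $\Pr(T\le-x)=\psi(x)$, and let $Q=V^F+T-yW$. Then $\mathbb EQ=0$ and $L_F(\phi)=\Pr(Q\le-yW)$.

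Assume for contradiction that $L_F(\phi)>1-y$. Then $\Pr(Q>0)<y$, and

$$
\mathbb EQ_+=\mathbb EQ_-\ge yW/5.
$$

Jensen's inequality also gives $\mathbb EQ_+\ge\mathbb ET_+=\frac12\log2\ge1/5$. Taking a weighted geometric mean of these two bounds and applying Hölder's inequality,

$$
(yW)^{3/4}/5\le\mathbb EQ_+\le\|Q\|_4\,y^{3/4}.
$$

On the other hand, $\mathbb E(\xi_i-\theta_i)^4\le4(1-\theta_i^2)$, so (8) gives

$$
\|Q\|_4\le\|T\|_4+\big(3(7W)^2+28W\big)^{1/4}\le C\sqrt W.
$$

Thus $W^{3/4}\le C\sqrt W$, which is false once $\sigma_0$ is a large enough absolute constant. Hence $L_F(\phi)\le1-y=2W_F/W$. This proves (6). ∎

### C.5 Theorem 2 Proof

**Part (a): the instances.** Write $c=c_1$ and $o=o_{\min}$. Let $Z$ be constant, and let $Y$ be balanced and independent of $S$.

Set $J=\{3,\dots,m\}$ if $m\le5$, and $J=\{3\}$ otherwise. Give each voting set $\{1,2,j\}$ with $j\in J$ probability $o$. If $m\ge6$, also give $\{4,\dots,m\}$ probability $o$, and let those sources have $\theta_i=1/2$. Put the remaining mass on $\{1\}$. Choose each source's triplet inside one of these sets.

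For $m=3$ we may instead let source 1 always vote, and let sources 2 and 3 vote independently with probability $\sqrt o$. The argument below covers both constructions.

For $t\in[0.8,0.9]$, set

$$
\theta_1=t,\qquad\theta_j=b:=\sqrt c/t\le1/8\quad(j\in J\cup\{2\}).
$$

All these instances satisfy the constraints given by $c$ and $o$. We compare $t_0=0.8$ with $t_1=t_0+s$, where $s=\frac1{12}\min\{1,\sqrt q\,\varepsilon\}$.

**The instances are hard to distinguish.** The law of the votes depends on $t$ only on voting sets $\{1,2,j\}$, which have total probability at most $3o$. On such a set it equals

$$
\tfrac18\big(1+\sqrt c\,x_1x_2+\sqrt c\,x_1x_j+ct^{-2}x_2x_j\big)\ge\tfrac18\cdot\tfrac34.
$$

Since $|ct_0^{-2}-ct_1^{-2}|\le4cs$, the $\chi^2$ divergence for one data point is at most $3o\cdot\frac43(4cs)^2=64oc^2s^2$. The KL divergence for $n$ points is thus at most $64s^2/\varepsilon^2\le q$.

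**No predictor suits both instances.** Fix a predictor $g$ with values in $[-1,1]$, and let $I(A)=1-2\rho(A)$. Under parameter $t$,

$$
\Gamma_t(g):=\mathcal R(g)-\mathcal R(f_{WS})=\tfrac12\sum_A\Pr(S=A)\big(I(A)-\mathbb E[Yg\mid S=A]\big).
$$

The term $\mathbb E[Yg\mid S=A]$ is affine in each $\theta_i$, with slope in $[-1,1]$. Differentiating Lemma 1, with $u=\tanh U_{A\setminus\{i\}}$, gives

$$
\frac{\partial I(A)}{\partial\theta_i}=2\theta_i\,\mathbb E\frac{(1-u^2)^2}{(1-\theta_i^2u^2)^2}\in\Big[2\theta_i\big(1-I(A\setminus\{i\})\big)^2,\ 2\theta_i\Big].
$$

In particular, $I(A)\le\sum_{i\in A}\theta_i^2$.

A voting set containing source 1 contains at most two other sources, and $db/dt=-b/t$. On such a set,

$$
\frac d{dt}\big(I(A)-\mathbb E[Yg\mid S=A]\big)\ge2t(1-2b^2)^2-1-\frac{2(2b+1)b}t\ge1.6\Big(\frac{31}{32}\Big)^2-1-\frac{25}{64}>\frac1{10}.
$$

These sets have total probability at least $2/3$, and the remaining term does not depend on $t$. So $\Gamma_{t_1}(g)-\Gamma_{t_0}(g)\ge s/30$ for every $g$.

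The two events $\{|\Gamma_{t_k}(\hat f)|<s/60\}$, $k=0,1$, are therefore disjoint. The Bretagnolle–Huber inequality [15, Lemma 2.6] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Hence one of the two events fails with probability at least $\frac14e^{-q}$ under its own instance.

**Part (b).** Let $m=2k+1$ and $\alpha\in(0,1]$. Draw a uniform sign $y$. Independently draw a set $F_0$, which is empty with probability $1-\alpha$ and is otherwise a uniform $(k+1)$-subset of $[m]$.

Each pair $(y,F_0)$ indexes a cluster consisting of a center and $m$ satellites. The satellites are at distance 1 from the center and at distance 2 from each other. Points in different clusters are at distance 3.

The center has label $y$ and $S=\emptyset$. Satellite $i$ has $S=\{i\}$, and its label is $-y$ if $i\in F_0$ and $y$ otherwise. A data point is the center of the drawn cluster with probability $1/2$, and a uniform satellite otherwise. Take all radii equal to 1.

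No votes are copied to satellites. As the reference set grows, it contains every satellite with probability tending to one. Then centers have $\bar S=[m]$ and $F=F_0$, so

$$
\mathbb E\mu\to\frac\alpha2\cdot\frac{k+1}{2k+1}.
$$

Now let all $\theta_i$ be equal and tend to 1. Then $\mathbb E\rho(\bar S)\to0$ and $\mathcal R(f_E)\to\alpha/2$. The ratio of the excess risk to $\mathbb E\mu$ tends to $(2k+1)/(k+1)$, which approaches 2 as $k\to\infty$, for every $\alpha$. ∎

### C.6 Theorem 3 Proof

Condition on $(S,\bar S)$. The sign $\nu Y$ is independent of the test point's noise. The risk of $f_{\rm safe}$ is nonincreasing in the mean of $\nu Y$, and does not depend on it if $\kappa=0$. So we may assume that this mean equals $\kappa$.

The map $x\mapsto x(1-\kappa^2)/(1-\kappa^2+\kappa^2x)$ is concave on $[0,1]$. Apply Lemma 1 and Jensen's inequality with $x=1-u^2$, whose mean is $2\rho(S)$. The conditional risk is at most

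$$
\frac{\rho(S)(1-\kappa^2)}{1-\kappa^2+2\rho(S)\kappa^2}=\rho(S)-\Lambda(\rho(S),\kappa).
$$

If $|S|\le1$, then $u^2$ is constant and Jensen's inequality is an equality.

Finally, the copied vote of source $i$ has conditional correlation $\theta_i(1-2\Pr(i\in F\mid S,\bar S))$ with $Y$. For the weighted majority, apply Proposition 2 with $G=\operatorname{sign}$ and $A=\bar S\setminus S$, and average over $F$. ∎

### C.7 Proposition 3 Proof

The quantity $\Lambda_0$ is decreasing in $C_0$, and $\tilde a\bar a+(1-\tilde a)(1-\bar a)\le(1+\kappa)/2$. Hence

$$
\Lambda_0\le\rho-\tfrac14\big[\rho(1+\kappa)+2(1-\kappa)\big]\le\frac{3\kappa-1}8.
$$

This proves the second claim. For the first, expand and use $2\ge4\rho$:

$$
\big[\rho(1+\kappa)+2(1-\kappa)\big]\big[1-\kappa^2+2\rho\kappa^2\big]\ge\rho(1-\kappa)\big[(1+\kappa)^2+4\big]\ge4\rho(1-\kappa^2).
$$

Therefore

$$
\Lambda_0\le\rho-\frac{\rho(1-\kappa^2)}{1-\kappa^2+2\rho\kappa^2}=\Lambda(\rho,\kappa).\qquad∎
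$$
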